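# Indefinite Backward Stochastic Linear-Quadratic Control with a Prescribed Terminal Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward stochastic linear-quadratic problem is studied in which only the law of the terminal state is prescribed. The coefficients are deterministic, the weights may be indefinite, the cost is uniformly convex in the control, and its quadratic terms containing $Z$ have a specified form. The initial state is either free, under a sign condition on its weight, or prescribed, under a controllability condition. The coefficients of $Z$ define affine vector fields, assumed Lipschitz in time. If these span the state space everywhere, then every terminal law with finite second moment admits a unique optimal pair on the given Brownian filtration. The optimal terminal state is the gradient of a convex function of the adjoint state. For compactly supported laws, the same is proved when the fields span together with their Lie brackets of length two. An example shows that brackets of length three do not suffice.

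**Key words:** backward stochastic differential equation, linear-quadratic control, optimal transport, Hörmander condition, pathwise uniqueness.

**AMS subject classifications.** 93E20, 49N10, 49Q22, 60H10.

## 1. Introduction

Linear-quadratic (LQ) control of backward stochastic differential equations (BSDEs) seeks the cheapest way to reach a random target. The existing theory takes the target to be a given random variable. Often only its distribution matters, as for an investor with law-invariant preferences. The controller then chooses the target as well as the way to reach it.

Let $W$ be a $d$-dimensional Brownian motion and $\eta$ an independent square-integrable random vector in $\mathbb R^n$, possibly constant. Let $\mathbb F$ be the augmented filtration they generate, and $\mathcal U=L^2_{\mathbb F}(0,T;\mathbb R^m)$. For $\xi\in L^2_{\mathcal F_T}(\Omega;\mathbb R^n)$ and $u\in\mathcal U$, consider the state equation

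$$dY=\Big(AY+Bu+\sum_{j=1}^dC_jZ_j+f\Big)dt+\sum_{j=1}^dZ_j\,dW_j,\qquad Y(T)=\xi,\tag{1.1}$$

and the cost functional

$$\begin{aligned}J(\xi;u)=\mathbb E\Big\{&\langle GY(0),Y(0)\rangle+2\langle g,Y(0)\rangle\\&+\int_0^T\big[\langle QY,Y\rangle+2\langle SY,u\rangle+\langle Ru,u\rangle+2\langle q,Y\rangle+2\langle\rho_0,u\rangle\big]dt\\&+\sum_{j=1}^d\int_0^T\big[\langle NZ_j,Z_j\rangle+2\langle NY,C_jZ_j\rangle+2\langle\rho_j,Z_j\rangle\big]dt\Big\}.\end{aligned}\tag{1.2}$$

All coefficients are deterministic. The form of the last line is a structural restriction. It allows an indefinite weight $N$ without a cross term when the $C_j$ vanish, and arbitrary $C_j$ when $N=0$.

**Problem (BSLQ)$_\mu$.** Given a probability measure $\mu$ on $\mathbb R^n$, minimize $J(\xi;u)$ over all pairs $(\xi,u)$ with $\xi\sim\mu$.

We call this the *free* problem. The *pinned* problem has the additional constraint $Y(0)=\eta$.

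For fixed $\xi$, backward LQ control was initiated by Lim–Zhou [12]. Sun–Wu–Xiong [17] solved the indefinite case, and Sun–Wen–Xiong [16] added nonhomogeneous terms. Their Hilbert space arguments do not apply to Problem (BSLQ)$_\mu$, because $\{\xi\sim\mu\}$ is in general neither convex nor weakly closed. For instance, let $dY=Z\,dW$, let the cost be $\mathbb E\int_0^TY^2dt$, and let $\mu$ be uniform on $\{-1,1\}$. The choice $\xi=\operatorname{sgn}(W(T)-W(T-h))$ costs at most $h$, so the infimum $0$ is not attained. We shall see that the nonhomogeneous terms $\rho_j$ of [16] can restore existence.

Several problems with a prescribed terminal law have been solved. A cost linear in $\xi$ leads to the theorems of Dybvig [7] and Brenier [4], and Xu–Xu–Zhou [21] treated special nonlinear scalar BSDEs. Chen–Georgiou–Pavon [5] steered linear systems with a fixed noise coefficient. For controlled noise, Tan–Touzi [18] proved duality in a weak formulation under coercivity, and Backhoff-Veraguas et al. [2] studied the martingale closest to Brownian motion.

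The closest works concern the Schrödinger–Bass bridge [1, 10, 9]. This is the pinned problem for $dY=u\,dt+Z\,dW$ with running cost $|u|^2+c|Z-I|^2$. Hasenbichler–Pammer–Thonhauser [9] solved it for all $c>0$, using an explicit reduction to the heat equation. Bose–Ekren [3] solved a special case of our optimality system for strongly log-concave $\mu$ and a small coupling constant.

Our results are governed by the vector fields

$$\sigma_j(t,x)=-C_j(t)^\top x-\rho_j(t),\qquad \sigma_{ij}=[\sigma_i,\sigma_j]=C_i^\top\sigma_j-C_j^\top\sigma_i .\tag{1.3}$$

Under the standing assumptions (A1)–(A3) below, we prove the following.

- If the $\sigma_j$ span $\mathbb R^n$ everywhere, every $\mu$ with finite second moment has a unique optimal pair, and $\xi^*$ is the gradient of a convex function of the adjoint state.
- If $\mu$ has compact support, it suffices that the $\sigma_j$ and $\sigma_{ij}$ together span $\mathbb R^n$ everywhere. In particular, $d$ may be smaller than $n$.
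- If brackets of length three are needed, an optimal pair may fail to exist, even for a two-point law.

To our knowledge, the first statement is new in this generality, and the other two have no counterpart in the literature.

The threshold has a scaling explanation. In time $h$, a bracket of length $k$ moves the adjoint state by order $h^{k/2}$, whereas its possibly discontinuous drift moves it by order $h$. Length two is therefore critical, like the half-Laplacian in the fractal Burgers equation [11, 15].

The main tool is an inequality for two optimizers, obtained by tilting the Brownian motion and then repairing the terminal law. In the critical case we first prove a modulus of continuity and then improve it to a Lipschitz bound. This order of argument comes from the theory of critical dissipative equations; see [6, 15]. The way brackets are recovered is inspired by Norris [14].

Section 2 gives the assumptions and the main theorem. Section 3 eliminates the control, and Section 4 solves a relaxed problem. Necessary conditions and uniqueness are established in Sections 5 and 6. Section 7 constructs the optimal pair, Section 8 gives the counterexample, and Section 9 concludes.

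## 2. Preliminaries

We write $K$ for constants that may change from line to line, with subscripts indicating additional dependence. The matrices with columns $\sigma_j$ and $\beta_j$ are denoted by $\sigma$ and $\beta$. Let $J^0$ be the cost when $f,g,q,\rho_0,\dots,\rho_d$ vanish.

**(A1)** The coefficients are deterministic, bounded and measurable. The matrices $G,Q,R,N$ are symmetric, and $N,C_j,\rho_j$ $(1\le j\le d)$ are Lipschitz in time.

**(A2)** For some $\alpha>0$, we have $R\ge\alpha I$ and $J^0(0;u)\ge\alpha\,\mathbb E\int_0^T|u|^2dt$ for all $u\in\mathcal U$.

**(A3)** In the free problem, $G\ge N(0)$. In the pinned problem, every $y\in\mathbb R^n$ is the initial value of (1.1), with $f=0$ and $\xi=0$, for some $u\in\mathcal U$.

Condition (A2) is the uniform convexity condition of [16, 17]. It imposes no convexity in $\xi$.

**Theorem 2.1.** *Let (A1)–(A3) hold, together with one of the following conditions.*

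**(H1)** *The vectors $\sigma_j(t,x)$ span $\mathbb R^n$ for all $(t,x)\in[0,T]\times\mathbb R^n$, and $\mu$ has finite second moment.*

**(H2)** *The vectors $\sigma_j(t,x)$, $\sigma_{ij}(t,x)$ span $\mathbb R^n$ for all $(t,x)\in[0,T]\times\mathbb R^n$, and $\mu$ has compact support.*

*Then Problem (BSLQ)$_\mu$ has a unique optimal pair $(\xi^*,u^*)$, and every minimizing sequence converges to it in $L^2$.*

The optimal pair is described in Theorem 7.1. For example, the spanning condition in (H2) holds with $n=3$, $d=2$, $\sigma_1=e_1$ and $\sigma_2=e_2+x_1e_3$.

The proof uses larger filtrations. A *basis* consists of a completed standard Borel probability space, a filtration $\mathbb G$ satisfying the usual conditions, a $\mathbb G$-Brownian motion $W$, and a $\mathcal G_0$-measurable copy of $\eta$. We write $\mathbb E_\tau$ and $\mathbb P_\tau$ for conditioning on $\mathcal G_\tau$. Realized canonically, the original space is a basis.

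**Lemma 2.2** (see [8, §5.1]). *On any basis, let $A,C_j$ be bounded predictable processes, let $f\in L^2_{\mathbb G}$, and let $\xi\in L^2_{\mathcal G_T}$. Then*

$$d\varphi=\Big(A\varphi+\sum_jC_j\beta_j+f\Big)dt+\beta\,dW+dM,\qquad\varphi(T)=\xi,\tag{2.1}$$

*has a unique square-integrable solution, where $M$ is a càdlàg martingale, null at $0$ and strongly orthogonal to $W$. For every stopping time $\tau\le T$,*

$$\mathbb E_\tau\Big[\sup_{[\tau,T]}|\varphi|^2+\int_\tau^T|\beta|^2dt+|M(T)-M(\tau)|^2\Big]\le K\,\mathbb E_\tau\Big[|\xi|^2+\int_\tau^T|f|^2dt\Big].$$

The lemma also applies with a stopping time as terminal time. We shall use two further classical facts.

**(F1)** If a square-integrable pair $(X,\varphi)$ maximizes $\mathbb E\langle X,\varphi\rangle$ among all couplings of its marginals, then $\varphi\in\partial\psi(X)$ a.s. for a proper lower semicontinuous convex function $\psi$ [20, Theorem 2.12].

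**(F2)** The vector formed by $W(1)$ and the Lévy areas $\frac12\int_0^1(W_i\,dW_j-W_j\,dW_i)$, $i<j$, has a continuous, strictly positive density [19, Chapter IV].

## 3. Elimination of the control

As in [16, 17], we first simplify the cost by integrating a quadratic form of $Y$ by parts. By Itô's formula, the terms of (1.2) containing $N$ equal

$$\mathbb E\Big[\langle N(T)\xi,\xi\rangle-\langle N(0)Y(0),Y(0)\rangle-\int_0^T\big(\langle\dot NY,Y\rangle+2\langle NY,AY+Bu+f\rangle\big)dt\Big].$$

The first term depends only on $\mu$. We may therefore take $N=0$, after changing $Q,S,q$ and replacing $G$ by $G-N(0)$.

Next, use $u+R^{-1}(SY+\rho_0)$ as the new control. By Lemma 2.2, this is an affine change of $(\xi,u)$ that is continuous with continuous inverse. Both steps preserve (A1)–(A3) and the fields (1.3). Hence we assume from now on that

$$N=0,\qquad S=0,\qquad\rho_0=0.\tag{3.1}$$

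**Lemma 3.1.** *The Riccati equation*

$$\dot\Sigma=A\Sigma+\Sigma A^\top+\Sigma Q\Sigma-BR^{-1}B^\top-\sum_jC_j\Sigma C_j^\top,\qquad\Sigma(T)=0,$$

*has a solution $\Sigma\ge0$ on $[0,T]$. In the pinned problem, $\Sigma(0)>0$.*

*Proof.* Let $t>0$ lie in the maximal interval of existence, and solve

$$dX=-(A+\Sigma Q)^\top X\,ds-\sum_jC_j^\top X\,dW_j,\qquad X(t)=x.$$

Then $Y=\Sigma X$, $Z_j=-\Sigma C_j^\top X$ and $u=-R^{-1}B^\top X$ solve the homogeneous state equation on $[t,T]$ with $Y(T)=0$. Itô's formula for $\langle X,Y\rangle$ shows that their homogeneous running cost is $\langle\Sigma(t)x,x\rangle$.

Multiply $u$ by $\operatorname{sgn}(W_1(t)-W_1(t-h))$ and extend it by zero to $[0,t)$. The resulting state is bounded on $[t-h,t]$. Since the sign is centered, the state is $O(\sqrt h)$ on $[0,t-h]$. Letting $h\to0$ in (A2) and using Lemma 2.2 gives

$$\langle\Sigma(t)x,x\rangle\ge\alpha\,\mathbb E\int_t^T|u|^2ds\ge K^{-1}|\Sigma(t)x|^2 .$$

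Thus $0\le\Sigma(t)\le KI$, and $\Sigma$ extends to $[0,T]$. By continuity, these inequalities also hold at $t=0$.

If $\Sigma(0)x=0$, they give $u=0$, so that $B^\top X=0$ and $Y=0$. Let $Y'$ be any homogeneous state with $Y'(T)=0$. Itô's formula for $\langle X,Y'\rangle$ yields $\mathbb E\langle x,Y'(0)\rangle=0$. In the pinned problem, (A3) forces $x=0$. ∎

Set $\hat A=A+\Sigma Q$ and $\hat f=f+\Sigma q-\sum_jC_j\Sigma\rho_j$. Define

$$(\Pi,\gamma)=\begin{cases}\big((I+G\Sigma(0))^{-1}G,\ -(I+G\Sigma(0))^{-1}g\big)&\text{in the free problem},\\ \big(\Sigma(0)^{-1},\ \Sigma(0)^{-1}\eta\big)&\text{in the pinned problem}.\end{cases}$$

In both cases $\Pi$ is symmetric and positive semidefinite. Given $\xi$ on any basis, solve

$$d\varphi=\Big(\hat A\varphi+\sum_jC_j\beta_j+\hat f\Big)dt+\beta\,dW+dM,\qquad\varphi(T)=\xi.\tag{3.2}$$

Put $\varphi_0=\mathbb E[\varphi(0)\mid\eta]$, and define the adjoint state by

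$$dX=-(\hat A^\top X+Q\varphi+q)\,dt+\sigma(t,X)\,dW,\qquad X(0)=\gamma-\Pi\varphi_0 .\tag{3.3}$$

Finally, let

$$\mathcal I(\xi)=\mathbb E\Big[\langle\Pi\varphi_0,\varphi_0\rangle-2\langle\gamma,\varphi_0\rangle+\int_0^T\ell\,dt\Big],\qquad \ell=\langle Q\varphi,\varphi\rangle+2\langle q,\varphi\rangle+2\sum_j\langle\rho_j,\beta_j\rangle .$$

On the original space, $M=0$ and $\varphi_0=\varphi(0)$. We write $\mathcal I_\tau$ for the same expression with the integral stopped at $\tau$.

**Lemma 3.2.** *Let $\tau\le T$ be a stopping time. On $[0,\tau]$, add $D$ to the drift of (3.2) and use the terminal value $\varphi(\tau)+\Delta$. Then $\mathcal I_\tau$ changes by*

$$2\,\mathbb E\int_0^\tau\langle X,D\rangle dt-2\,\mathbb E\langle X(\tau),\Delta\rangle+O\big(\|D\|_{L^2}^2+\|\Delta\|_{L^2}^2\big).$$

*Proof.* Let $(\varphi',\beta')$ be the change in the solution. The drift of $\langle X,\varphi'\rangle$ is

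$$\langle X,D\rangle-\langle Q\varphi+q,\varphi'\rangle-\sum_j\langle\rho_j,\beta'_j\rangle.$$

The linear change in the initial cost is $-2\mathbb E\langle X(0),\varphi'(0)\rangle$, because $X(0)$ is a function of $\eta$. Integration gives the stated linear terms, and Lemma 2.2 bounds the quadratic ones. ∎

**Proposition 3.3.** *On the original space, the unique optimal control for a fixed $\xi$, and its state, are*

$$u^\xi=-R^{-1}B^\top X,\qquad Y=\varphi+\Sigma X,\qquad Z_j=\beta_j+\Sigma\sigma_j(t,X).\tag{3.4}$$

*Moreover, $J(\xi;u^\xi)-\mathcal I(\xi)$ does not depend on $\xi$.*

*Proof.* Itô's formula and the Riccati equation show that (3.4) solves (1.1). By the choice of $(\Pi,\gamma)$, we have $X(0)=-GY(0)-g$ in the free problem and $Y(0)=\eta$ in the pinned problem. The drift of $X$ is $-(A^\top X+QY+q)$.

Let $(\xi',u')$ be a variation with homogeneous state $Y'$, where $Y'(0)=0$ in the pinned problem. Itô's formula for $\langle X,Y'\rangle$ gives

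$$J(\xi+\xi';u^\xi+u')=J(\xi;u^\xi)-2\,\mathbb E\langle X(T),\xi'\rangle+J^0(\xi';u').\tag{3.5}$$

Taking $\xi'=0$ and using (A2) proves the first assertion. By (3.5) and Lemma 3.2, both $J(\xi;u^\xi)$ and $\mathcal I(\xi)$ have gradient $-2X(T)$, which proves the second. ∎

## 4. A relaxed problem

Let $\mathcal I_*$ be the infimum of $\mathcal I(\xi)$ over all bases and all $\xi\sim\mu$. It is finite by Lemma 2.2. In Sections 4–6, *optimal* means that $\xi\sim\mu$ and $\mathcal I(\xi)=\mathcal I_*$. The following compactness argument is in the spirit of Meyer–Zheng [13].

**Proposition 4.1.** *Let $\xi^k\sim\mu$ be given on arbitrary bases, with $\mathcal I(\xi^k)\to\mathcal I_*$. Along a subsequence, $(\eta^k,W^k,\xi^k)$ converges in law to $(\eta,W,\xi)$, where $\xi$ is optimal on some basis.*

*Proof.* Lemma 2.2 and orthogonality of martingale increments give

$$\mathbb E\int_0^{T-h}|\varphi^k(t+h)-\varphi^k(t)|^2dt\le Kh .$$

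Thus $\varphi^k$ is bounded in $L^2(\Omega;H^{1/4}(0,T))$, and its laws are tight in $L^2(0,T)$. The processes $\int_0^\cdot\beta^kdt$ are tight in $C[0,T]$, and the norms $\|\beta^k\|_{L^2(0,T)}$ are tight in $\mathbb R$. By Skorokhod's theorem we may assume that, almost surely,

$$(\eta^k,W^k,\xi^k)\to(\eta,W,\xi),\qquad\varphi^k\to\varphi\ \text{ and }\ \beta^k\rightharpoonup\beta\ \text{ in }L^2(0,T).$$

Let $\mathbb G$ be the usual augmentation of the filtration generated by $\eta$, $W$, $\int_0^\cdot\varphi\,dt$ and $\int_0^\cdot\beta\,dt$, with $\xi$ added at time $T$. Independence of increments passes to the limit, so $W$ is a $\mathbb G$-Brownian motion. With $b=\hat A\varphi+\sum_jC_j\beta_j+\hat f$, put

$$\mathcal N(t)=\varphi(t)-\int_0^tb\,ds,\qquad\mathcal N_T=\xi-\int_0^Tb\,ds .$$

Let $s<t$, and let $H$ be a bounded continuous function of the generating variables up to time $s$. Then

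$$\mathbb E\Big[H\int_s^t(\mathcal N_T-\mathcal N(r))\,dr\Big]=0,\qquad\mathbb E\Big[H\Big(\mathcal N_T\,(W_j(t)-W_j(s))-\int_s^t\beta_j\,dr\Big)\Big]=0.$$

Indeed, both identities hold for each $k$, and the integrands are bounded in $L^{3/2}$.

The processes $H\mathbf 1_{(s,t]}$ span a dense subspace of $L^2_{\mathbb G}$. Hence $\mathcal N$ agrees a.e. with the martingale $\mathbb E_t\mathcal N_T$, whose integrand with respect to $W$ is $\beta$. Thus $(\varphi,\beta)$ solves (3.2).

Since $|\varphi^k(t)|^2\le K\mathbb E_t(1+|\xi^k|^2)$ and $\xi^k\sim\mu$, the variables $\int_0^T|\varphi^k|^2dt$ are uniformly integrable. The expected running costs therefore converge. As functions of $\eta$, the variables $\varphi_0^k=\mathbb E[\mathcal N^k_T\mid\eta^k]$ converge weakly in $L^2$ to $\varphi_0$. Since $\Pi\ge0$, we obtain $\mathcal I(\xi)\le\mathcal I_*$. ∎

We also need the coupling of Yamada–Watanabe [22].

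**Lemma 4.2.** *Let $\mathsf H$ be either $(\eta,W)$ or the path of increments of $W$ after a fixed time $t_0$. Take two copies of a basis that share $\mathsf H$ and are conditionally independent given $\mathsf H$. Martingales of either copy remain martingales in the joint filtration. In the second case, $\mathcal G^1_{t_0}$ and $\mathcal G^2_{t_0}$ are independent.*

*Proof.* Let $H_i$ be bounded and $\mathcal G^i_t$-measurable. Future increments of $W$ are independent of $\mathcal G^2_t$, so $H_2'=\mathbb E[H_2\mid\mathsf H]$ depends only on $\mathsf H$ up to time $t$. It is therefore $\mathcal G^1_t$-measurable. For an integrable variable $U$ on the first copy,

$$\mathbb E[UH_1H_2]=\mathbb E[UH_1H_2']=\mathbb E\big[\mathbb E[U\mid\mathcal G^1_t]H_1H_2'\big]=\mathbb E\big[\mathbb E[U\mid\mathcal G^1_t]H_1H_2\big].$$

This proves the first assertion. In the second case $H_2'$ is constant when $t=t_0$, which gives independence. ∎

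## 5. Necessary conditions for optimality

No spanning condition is used in this section.

**Proposition 5.1.** *Let $\xi$ be optimal.*

(i) *For each $t\in(0,T]$, there is a proper lower semicontinuous convex function $\psi_t$ with $\varphi(t)\in\partial\psi_t(X(t))$ a.s.*

(ii) *The matrix $\sigma(t,X)^\top\beta$ is symmetric, $dt\otimes d\mathbb P$-a.e.*

*Proof.* (i) Let $\pi$ be a coupling of the laws of $X(t)$ and $\varphi(t)$. Sample $y$ from $\pi(\cdot\mid X(t))$, and then sample a primed copy of the basis conditionally on $\varphi'(t)=y$.

Build a new basis that agrees with the old one before $t$. At time $t$, toss an independent coin. With probability $1-\varepsilon$, continue as before. With probability $\varepsilon$, continue with the filtration $(\mathcal G_t\vee\mathcal G'_s)_{s\ge t}$, the increments of $W'$, and the terminal value $\xi'$. Primed martingales remain martingales after $t$, because the copies are conditionally independent given $\varphi'(t)$.

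The terminal law and the expected running cost after $t$ are unchanged. Before $t$, the solution is that of Lemma 3.2 with $D=0$ and $\Delta=\varepsilon(\mathbb E_t\varphi'(t)-\varphi(t))$. Letting $\varepsilon\downarrow0$ gives

$$\mathbb E\langle X(t),\varphi'(t)\rangle\le\mathbb E\langle X(t),\varphi(t)\rangle.$$

Now apply (F1).

(ii) Let $\Phi$ be a bounded predictable antisymmetric matrix process and $O=e^{\varepsilon\Phi}$. Replace $W$ by the Brownian motion $\int O^\top dW$, keeping $\xi$ and $\mathbb G$. Written with respect to $W$, this replaces $\beta$ by $\beta O$ in the drift of (3.2) and in $\ell$. By Lemmas 2.2 and 3.2, the cost changes by

$$-2\varepsilon\,\mathbb E\int_0^T\operatorname{tr}\big(\sigma(t,X)^\top\beta\Phi\big)dt+O(\varepsilon^2).$$

The first-order term must vanish for every $\Phi$. ∎

Now let $\xi^+$ and $\xi^-$ be optimal on the same basis. For corresponding quantities $U^\pm$, write

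$$\bar U=\tfrac12(U^++U^-),\qquad\tilde U=\tfrac12(U^+-U^-).$$

Since $\sigma$ is affine, $\bar\sigma=\sigma(t,\bar X)$ and

$$d\tilde X=-(\hat A^\top\tilde X+Q\tilde\varphi)\,dt-\sum_jC_j^\top\tilde X\,dW_j .\tag{5.1}$$

Adjoin an independent fair sign $\kappa$, known at time $0$. The *mixture* $\xi^\kappa=\bar\xi+\kappa\tilde\xi$ has law $\mu$, and

$$\mathcal I(\xi^\kappa)=\mathcal I_*-\mathbb E\langle\Pi\tilde\varphi_0,\tilde\varphi_0\rangle.$$

It follows that $\Pi\tilde\varphi_0=0$, that is, $\tilde X(0)=0$. Moreover, the mixture is optimal and has adjoint state $X^\kappa=\bar X+\kappa\tilde X$. Below, $\mathbb G$ still denotes the filtration without $\kappa$.

**Proposition 5.2.** *Put $a=\bar\sigma^\top\tilde\varphi$. For every $t$ and every stopping time $\tau\in[t,T]$,*

$$\mathbb E_t\int_t^\tau|a-\bar\beta^\top\tilde X|^2ds\le\mathbb E_t\big[\langle\tilde X(\tau),\tilde\varphi(\tau)\rangle^2\big].\tag{5.2}$$

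*Proof.* Let $\zeta$ be bounded and $\mathbb G$-predictable, vanishing after $\tau$, and suppose that $\theta=\int_0^\cdot\langle\zeta,dW\rangle$ is bounded. For small $\varepsilon>0$, define

$$d\mathbb P^\varepsilon=(1+\varepsilon\kappa\theta(\tau))\,d\mathbb P,\qquad W^\varepsilon=W-\int_0^\cdot\frac{\varepsilon\kappa\zeta}{1+\varepsilon\kappa\theta}\,ds .$$

Under $\mathbb P^\varepsilon$, the process $W^\varepsilon$ is a Brownian motion, and martingales orthogonal to $W$ remain martingales. Also, $\mathbb P^\varepsilon=\mathbb P$ on $\mathcal G_T$ and on $\mathcal G_0\vee\sigma(\kappa)$.

At time $\tau$, reveal an independent uniform variable and use it to reverse $\kappa$ with probability

$$p=\frac{\varepsilon(\kappa\theta(\tau))^+}{1+\varepsilon|\theta(\tau)|}.$$

Under $\mathbb P^\varepsilon$, the resulting sign $\kappa'$ is fair conditionally on $\mathcal G_T$. Hence $\xi^{\kappa'}\sim\mu$, and we may use it as a competitor on the basis with $(\mathbb P^\varepsilon,W^\varepsilon)$.

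From time $\tau$ on, its solution is $\varphi^{\kappa'}$, so the expected running cost there is unchanged. Before $\tau$, it solves (3.2), driven by $W^\varepsilon$, with terminal value $\varphi^\kappa(\tau)-2p\kappa\tilde\varphi(\tau)$. The remaining jump at $\tau$ is centered and belongs to the orthogonal martingale. Under $\mathbb P$, this is the perturbation of the mixture in Lemma 3.2 with

$$D=-\varepsilon\kappa\beta^\kappa\zeta,\qquad\Delta=-\varepsilon\big(\kappa|\theta(\tau)|+\theta(\tau)\big)\tilde\varphi(\tau),$$

up to errors of order $\varepsilon^2$ in $L^2$. The density contributes a further $\varepsilon\,\mathbb E[\theta(\tau)\int_0^\tau\tilde\ell\,ds]+O(\varepsilon^2)$ to the cost.

Average over $\kappa$, divide by $2\varepsilon$ and let $\varepsilon\downarrow0$. With $\mathcal N=\langle\bar X,\tilde\varphi\rangle+\frac12\int_0^\cdot\tilde\ell\,ds$, optimality gives

$$0\le\mathbb E[\theta(\tau)\mathcal N(\tau)]+\mathbb E\big[|\theta(\tau)|\langle\tilde X(\tau),\tilde\varphi(\tau)\rangle\big]-\mathbb E\int_0^\tau\langle\zeta,\tilde\beta^\top\bar X+\bar\beta^\top\tilde X\rangle ds .$$

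We have $\frac12\tilde\ell=\langle Q\bar\varphi+q,\tilde\varphi\rangle+\sum_j\langle\rho_j,\tilde\beta_j\rangle$. Itô's formula therefore shows that $\mathcal N$ is a martingale with integrable supremum and $W$-integrand $a+\tilde\beta^\top\bar X$. Consequently,

$$-\mathbb E\int_0^\tau\langle\zeta,a-\bar\beta^\top\tilde X\rangle ds\le\mathbb E\big[|\theta(\tau)|\langle\tilde X(\tau),\tilde\varphi(\tau)\rangle\big].$$

Let $e$ be a predictable version of $a-\bar\beta^\top\tilde X$, and let $F\in\mathcal G_t$. Take $\zeta=-e\,\mathbf 1_F\mathbf 1_{(t,\tau]}\mathbf 1_{\{|e|\le k\}}$, switched off when $|\theta|$ reaches $k'$. The Cauchy–Schwarz inequality and Itô's isometry give

$$\mathbb E\int_0^\tau|\zeta|^2ds\le\mathbb E\big[\mathbf 1_F\langle\tilde X(\tau),\tilde\varphi(\tau)\rangle^2\big].$$

Let $k'\to\infty$ and then $k\to\infty$. ∎

## 6. Uniqueness of the optimal terminal state

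### 6.1. Differentiability of the potentials

For a unit vector $v$, let $\mathcal C(v)=\{\lambda w:\lambda>0,\ |w-v|\le\frac12\}$. Call a pair of closed sets $(\Gamma_1,\Gamma_2)$ *separated* if, for some $v$, no difference $x_1-x_2$ with $x_i\in\Gamma_i$ lies in $\mathcal C(v)$.

Let $\mathcal M\subset\mathbb R^n\times\mathbb R^n$ be closed and monotone, and let $y_1\ne y_2$. Then the closed sets

$$\Gamma_i=\{x:(x,y)\in\mathcal M\text{ for some }y\text{ with }|y-y_i|\le|y_1-y_2|/8\}\tag{6.1}$$

are separated. Indeed, take $v=(y_2-y_1)/|y_2-y_1|$. If $|w-v|\le\frac12$ and $|y_i'-y_i|\le|y_1-y_2|/8$, then $\langle w,y_1'-y_2'\rangle\le-|y_1-y_2|/8<0$.

Under (H2), Lemma 2.2 shows that $\varphi$ and $\mathbb E_t\int_t^T|\beta|^2ds$ are bounded by a constant for all $\xi\sim\mu$.

**Lemma 6.1.** *Let (H2) hold. For each $L\ge1$ there are $c,h_0>0$ with the following property. Let $h\le h_0$, and let $X^1,X^2$ solve the SDE in (3.3) on $[t,t+h]$, with the same Brownian motion and with $\varphi^1,\varphi^2$ obeying the preceding bound. Almost surely on*

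$$\{|X^1(t)|\le L,\ |X^1(t)-X^2(t)|\le Lh\},$$

*every separated pair satisfies $\max_i\mathbb P_t(X^i(t+h)\notin\Gamma_i)\ge c$.*

*Proof.* Work under the conditional law, and evaluate $\sigma_j,\sigma_{ij}$ at $(t,X^1(t))$. For $z=((z_j),(z_{ij})_{i<j})$, put $z'=(z_j)$ and

$$\Psi(z)=X^1(t)+\sqrt h\sum_j\sigma_jz_j+h\sum_{i<j}\sigma_{ij}z_{ij}.$$

Let $\mathbf z$ consist of the Brownian increments on $[t,t+h]$ divided by $\sqrt h$, and the Lévy areas divided by $h$. It has the density in (F2).

For $s\in[t,t+h]$ and $k=1,2$, the equation and (A1) give

$$\sigma_j(s,X^k(s))=\sigma_j-\sum_iC_j(t)^\top\sigma_i\,(W_i(s)-W_i(t))+O_{L^2}(h).$$

Integrate, and split the iterated integrals into symmetric and antisymmetric parts. Since $\varphi^k$ is bounded, we obtain

$$|X^k(t+h)-\Psi(\mathbf z)|\le K_Lh\,(1+|\mathbf z'|^2+\mathcal E_k),\qquad\mathbb E_t\mathcal E_k^2\le h .$$

Fix this constant $K_L$. Suppose that both probabilities in the statement are less than $c$. Then the set

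$$\mathcal Z_k=\{z:\operatorname{dist}(\Psi(z),\Gamma_k)\le K_Lh(2+|z'|^2)\}$$

satisfies $\mathbb P(\mathbf z\notin\mathcal Z_k)\le c+h$.

Let $v$ be the direction of separation. By (H2) and compactness, $v=\sum v_j\sigma_j+\sum v_{ij}\sigma_{ij}$, with coefficients bounded in terms of $L$. Set $\lambda=18K_L$ and $z_0=\lambda((\sqrt h\,v_j),(v_{ij}))$. Then $\Psi(z+z_0)-\Psi(z)=\lambda hv$. Also, $z_0$ is bounded in terms of $L$, and $|z_0'|\le1$ for small $h$.

The density in (F2) is bounded below on bounded sets. Hence, if $c$ and $h_0$ are small, some $z$ in the unit ball satisfies $z\in\mathcal Z_2$ and $z+z_0\in\mathcal Z_1$. This gives points $x_k\in\Gamma_k$ with

$$|x_1-x_2-\lambda hv|\le9K_Lh=\lambda h/2,$$

contrary to separation. ∎

**Proposition 6.2.** *Let (H1) or (H2) hold, and let $\xi$ be optimal. For each $t\in(0,T]$, we have $\varphi(t)=\nabla\psi_t(X(t))$ a.s.*

*Proof.* We use the familiar covering of the points where a monotone operator is multivalued. Apply (6.1) to the graph of $\partial\psi_t$, with rational $y_1,y_2$. The countably many sets $\Gamma=\Gamma_1\cap\Gamma_2$ cover those points, and each pair $(\Gamma,\Gamma)$ is separated. It suffices to show that $\mathbb P(X(t)\in\Gamma)=0$.

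Under (H2), Lemma 6.1 with $X^1=X^2$ gives $\mathbb P_{t-h}(X(t)\in\Gamma)\le1-c$ on $\{|X(t-h)|\le L\}$. Since $X$ is continuous, the left side tends to $\mathbf 1_{\{X(t)\in\Gamma\}}$ by Lévy's zero–one law. Thus $X(t)\notin\Gamma$ a.s. on $\{|X(t)|<L\}$.

Under (H1),

$$X(t)=X(t-h)+\sigma(t-h,X(t-h))(W(t)-W(t-h))+O_{L^1}(h).$$

On $\{|X(t-h)|\le L\}$, the Gaussian term has conditional covariance at least $K_L^{-1}hI$. Every line in the direction of separation meets the $h^{3/4}$-neighborhood of $\Gamma$ in a set of diameter at most $4h^{3/4}$. Hence

$$\mathbb P(X(t)\in\Gamma)\le K_Lh^{1/4}+\mathbb P\big(\sup_s|X(s)|>L\big).$$

Let $h\to0$ and then $L\to\infty$. ∎

### 6.2. The case of (H1)

**Proposition 6.3.** *Under (H1), two optimizers on the same basis satisfy $\tilde X\equiv0$.*

*Proof.* Put

$$\Lambda(t)=\mathbb E_t(1+|\xi^+|^2+|\xi^-|^2),\qquad U(t)=\sup_{[0,t]}|\tilde X|^2,$$

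and let $\tau_k=T\wedge\inf\{t:\Lambda(t)+|\bar X(t)|\ge k\}$. The process $U$ is continuous and increasing, with $U(0)=0$. For a stopping time $\tau\le\tau_k$, Lemma 2.2 and optional projection give

$$\begin{aligned}\mathbb E\Big[|\tilde\varphi(\tau)|^2U(\tau)+\int_0^\tau|\bar\beta|^2U\,ds\Big]&=\mathbb E\int_0^\tau\Big(|\tilde\varphi(\tau)|^2+\int_s^\tau|\bar\beta|^2dr\Big)dU(s)\\&\le K\,\mathbb E\int_0^\tau\Lambda\,dU\le Kk\,\mathbb EU(\tau).\end{aligned}$$

Before $\tau_k$, (H1) gives $|\tilde\varphi|\le K_k|a|$. Hence (5.2) implies

$$\mathbb E\int_0^\tau|\tilde\varphi|^2ds\le K_k\,\mathbb EU(\tau).$$

Suppose that $\tilde X=0$ up to $s\wedge\tau_k$, and take $\tau=(s+h)\wedge\tau_k$. By (5.1),

$$\mathbb EU(\tau)\le Kh\,\mathbb E\int_0^\tau|\tilde\varphi|^2dr\le K_kh\,\mathbb EU(\tau).$$

For small $h$, depending on $k$ but not on $s$, this forces $U(\tau)=0$. Iterate from $s=0$, and let $k\to\infty$. ∎

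### 6.3. The case of (H2)

We first obtain a modulus of continuity.

**Lemma 6.4.** *Let (H2) hold and let $\xi$ be optimal. Denote by $\mathcal M_t$ the support of the law of $(X(t),\varphi(t))$. Given $L\ge1$, $T_0<T$ and $\varepsilon>0$, there is $r>0$ such that the following hold.*

(i) *If $t\le T_0$, $(x_i,y_i)\in\mathcal M_t$, $|x_1|<L$ and $|x_1-x_2|<r$, then $|y_1-y_2|\le\varepsilon$.*

(ii) *If $h\le r$ and $t+h\le T_0$, then $\mathbb E_t\int_t^{t+h}|\beta|^2ds\le\varepsilon$ on $\{|X(t)|\le L\}$.*

*Proof.* (i) Use Lemma 4.2 to take two copies that are independent up to $t$ and share the Brownian increments after $t$. Work on $\{|X^1(t)|<L,\ |X^1(t)-X^2(t)|<r\}$.

Fix an integer $p$ and a number $L'\ge1$. Set $t_k=t+2^kr$ for $0\le k\le p$, where $r$ is small enough that $t_p\le T$. The difference $X^1-X^2$ solves a linear SDE with bounded forcing in the drift, so

$$\mathbb E_t|X^1(t_k)-X^2(t_k)|^2\le K(2^kr)^2.$$

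Consequently, the event

$$F_k=\{|X^1(t_k)|\le L',\ |X^1(t_k)-X^2(t_k)|\le L'2^kr\}$$

satisfies $\mathbb P_t(F_k^c)\le K_L/L'^2$.

The set $\mathcal M_{t_{k+1}}$ is monotone by Proposition 5.1(i). On $F_k$, apply Lemma 6.1 on $[t_k,t_{k+1}]$ to the sets (6.1), built from $\mathcal M_{t_{k+1}}$ and $y_i=\varphi^i(t_k)$. This is allowed when $2^pr$ is small in terms of $L'$. For at least one $i$, the increment of $\varphi^i$ exceeds $|y_1-y_2|/8$ with conditional probability at least $c$. Hence, on $F_k$,

$$|\varphi^1(t_k)-\varphi^2(t_k)|^2\le K_{L'}\sum_i\mathbb E_{t_k}|\varphi^i(t_{k+1})-\varphi^i(t_k)|^2 .$$

Lemma 2.2 gives the two bounds

$$\sum_{k<p}\mathbb E_t|\varphi^i(t_{k+1})-\varphi^i(t_k)|^2\le K,\qquad|\varphi^1(t)-\varphi^2(t)|^2\le K\,\mathbb E_t|\varphi^1(t_k)-\varphi^2(t_k)|^2.$$

Averaging over $k<p$, and using boundedness of $\varphi^i$ on $F_k^c$, we obtain

$$|\varphi^1(t)-\varphi^2(t)|^2\le K_L/L'^2+K_{L'}/p .$$

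Choose $L'$, then $p$, then $r$, so that the right side is at most $\varepsilon^2$. The copies are independent at time $t$, so their joint law has support $\mathcal M_t\times\mathcal M_t$. The open set on which (i) fails is null and therefore misses this support.

(ii) Apply (i) with $L+1$ and a tolerance $\varepsilon'$, obtaining $r'\le1$. On $\{|X(t)|\le L\}$,

$$\mathbb P_t\big(|X(t+h)-X(t)|\ge r'/2\big)\le K_Lh/r'^2.$$

The conditional variance of $\varphi(t+h)$ is thus at most $\varepsilon'^2+K_Lh/r'^2$. By (3.2), $\mathbb E_t\int_t^{t+h}|\beta|^2ds$ is at most twice this variance plus $Kh$. Choose $\varepsilon'$ and then $h$ small. ∎

**Proposition 6.5.** *Under (H2), two optimizers on the same basis satisfy $\tilde X\equiv0$.*

*Proof.* Fix $L\ge1$ and $T_0<T$. Constants may depend on both.

*Step 1: recovery of the brackets.* While $|\bar X|\le L$, Itô's formula for $a_j=\langle\bar\sigma_j,\tilde\varphi\rangle$ gives

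$$da_j=\nu_j\,ds+\sum_ib_{ij}\,dW_i+\langle\bar\sigma_j,d\tilde M\rangle,$$

where

$$|\nu|\le K(|\tilde\varphi|+|\tilde\beta|),\qquad b_{ij}=\langle\bar\sigma_j,\tilde\beta_i\rangle-\langle C_j^\top\bar\sigma_i,\tilde\varphi\rangle.$$

By Proposition 5.1(ii), the matrix $\bar\sigma^\top\tilde\beta+\tilde\sigma^\top\bar\beta$ is symmetric. Since $|\tilde\sigma|\le K|\tilde X|$,

$$b_{ij}-b_{ji}=\langle\sigma_{ij}(s,\bar X),\tilde\varphi\rangle+O(|\tilde X||\bar\beta|).$$

Thus (H2) yields

$$|\tilde\varphi|^2\le K\big(|a|^2+|b|^2+|\tilde X|^2|\bar\beta|^2\big).\tag{6.2}$$

*Step 2: a nearly extremal point.* Let $\chi(s)=\min\{L-|\bar X(s)|,\,T_0-s,\,1\}^+$. For $\varepsilon>0$, let $\Theta$ be the least constant such that, almost surely,

$$\chi(s)^4|\tilde\varphi(s)|\le\Theta\,(|\tilde X(s)|+\varepsilon)\quad\text{for all }s.\tag{6.3}$$

It is finite because $\tilde\varphi$ is bounded. We claim that it is bounded independently of $\varepsilon$. Suppose otherwise, and let $o(1)$ refer to a sequence along which $\Theta\to\infty$.

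By right continuity, there are a time $t$, constants $\delta\in(0,1]$ and $r>0$, and an event in $\mathcal G_t$ of positive probability on which

$$\delta\le\chi(t)\le2\delta,\qquad r\le|\tilde X(t)|+\varepsilon\le2r,\qquad|\tilde\varphi(t)|\ge y/32,\quad\text{where } y=\Theta r/\delta^4 .$$

We work on this event. Since $y\le K$, we have $r=o(1)$. Lemma 6.4(i), applied to the mixture, then gives $y=o(1)$.

Set $h=cr/y=c\delta^4/\Theta$, where $c\in(0,1]$ is fixed below. For large $\Theta$, we have $h\le\delta^4/2$ and $r\le y$. By Lemma 6.4(ii),

$$\mathbb E_t\int_t^{t+h}|\bar\beta|^2ds=o(1).\tag{6.4}$$

Define

$$\tau=(t+h)\wedge\inf\{s\ge t:|\bar X(s)-\bar X(t)|\ge\delta/2\ \text{ or }\ |\tilde X(s)-\tilde X(t)|\ge r\}.$$

On the closed interval $[t,\tau]$, we have $\chi\ge\delta/2$ and $|\tilde X|+\varepsilon\le3r$. Hence $|\tilde\varphi|\le48y$ there, by (6.3). Lemma 2.2 then gives $\mathbb E_t\int_t^\tau|\tilde\beta|^2ds\le Ky^2$.

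The drift in (5.1) contributes at most $Kyh=Kcr$ on this interval. Fix $c$ so that this is at most $r/2$. Use the eighth moment for $\bar X$ and the fourth moment for the martingale part of $\tilde X$ to get

$$\mathbb P_t(\tau<t+h)\le Kh^4/\delta^8+Kh^2\le Kh^2 .\tag{6.5}$$

*Step 3: the contradiction.* Put $w(s)=(t+h-s)/h$. For $s\in(t,t+h)$, optional stopping in the equation for $\tilde\varphi$, together with (6.5), gives

$$y/32\le|\tilde\varphi(t)|\le\mathbb E_t\big[|\tilde\varphi(s)|\mathbf 1_{\{s<\tau\}}\big]+Kyh^2+Ky\sqrt h .$$

For large $\Theta$, it follows that

$$\mathbb E_t\int_t^\tau w|\tilde\varphi|^2ds\ge\frac h2\Big(\frac y{64}\Big)^2.\tag{6.6}$$

On the other hand, (5.2), (6.4) and $y=o(1)$ give

$$\mathbb E_t\int_t^\tau\big(|a|^2+|\tilde X|^2|\bar\beta|^2\big)ds\le Kr^2\big(y^2+o(1)\big)=o(1)\,h^2y^2 .$$

Apply Itô's formula to $w|a|^2$ and discard the nonnegative contributions of $|a(t)|^2$ and $[\tilde M]$. This yields

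$$\mathbb E_t\int_t^\tau w|b|^2ds\le\mathbb E_t\big[w(\tau)|a(\tau)|^2\big]+\frac1h\,\mathbb E_t\int_t^\tau|a|^2ds+2\,\mathbb E_t\int_t^\tau|a||\nu|\,ds .$$

The first term on the right is at most $Ky^2h^2$, by (6.5). The second is $o(1)hy^2$. So is the third, because $\mathbb E_t\int_t^\tau|\nu|^2ds\le Ky^2$. By (6.2), the left side of (6.6) is therefore $o(1)hy^2$. This contradiction proves the claim.

Letting $\varepsilon\downarrow0$ in (6.3) gives $\chi^4|\tilde\varphi|\le K|\tilde X|$. Since $\tilde X(0)=0$, equation (5.1) and Gronwall's inequality show that $\tilde X=0$ until $\chi$ first vanishes. Let $L\to\infty$ and $T_0\uparrow T$, and use continuity of $\tilde X$. ∎

**Theorem 6.6.** *Under (H1) or (H2), two optimizers on the same basis coincide.*

*Proof.* Proposition 6.2, applied to the mixture, gives $\xi^\pm=\nabla\psi_T(X^\pm(T))$ with the same $\psi_T$. By Proposition 6.3 or 6.5, $X^+(T)=X^-(T)$. ∎

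## 7. Construction of the optimal pair

*Proof of Theorem 2.1.* Proposition 4.1 provides an optimizer on some basis. Take two copies as in Lemma 4.2, with $\mathsf H=(\eta,W)$. Both remain optimal on the joint basis, so they coincide by Theorem 6.6. Being conditionally independent given $(\eta,W)$, they equal a measurable function $\xi^*(\eta,W)$.

For this terminal value, the solution of (3.2) in the filtration of $(\eta,W)$ is also the solution in any larger basis. Hence $\xi^*$ attains $\mathcal I_*$ on every basis, including the original space. By Proposition 3.3 and Theorem 6.6, $(\xi^*,u^{\xi^*})$ is the unique optimal pair.

Now let $(\xi^k,u^k)$ be minimizing. By (3.5) and (A2), $\mathcal I(\xi^k)\to\mathcal I_*$ and $u^k-u^{\xi^k}\to0$ in $\mathcal U$. Proposition 4.1 and Theorem 6.6 show that $(\eta,W,\xi^k)$ converges in law to $(\eta,W,\xi^*)$. Testing against bounded continuous functions of $(\eta,W)$ gives $\xi^k\rightharpoonup\xi^*$ in $L^2$. All these variables have the same norm, so the convergence is strong. Finally, $\xi\mapsto u^\xi$ is continuous. ∎

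**Theorem 7.1.** *Under the assumptions of Theorem 2.1, make the reduction (3.1), and let $(\varphi,\beta,X)$ solve (3.2)–(3.3) for $\xi^*$. There are convex functions $\psi_t$, $0<t\le T$, such that for each $t$, almost surely,*

$$Y^*(t)=\Sigma(t)X(t)+\nabla\psi_t(X(t)).$$

*In particular, $\xi^*=\nabla\psi_T(X(T))$. In the original coefficients, the optimal control is*

$$u^*=-R^{-1}\big(B^\top X+(S-B^\top N)Y^*+\rho_0\big).$$

*Whenever $t>0$ and $\Sigma(t)>0$, this is a Lipschitz function of the current state $Y^*(t)$.*

*Proof.* Combine Propositions 3.3 and 6.2, and undo the reduction. If $\Sigma(t)>0$, then $\Sigma(t)+\partial\psi_t$ is strongly monotone, so its inverse is Lipschitz. ∎

**Remark 7.2.** Consider the free problem with $d=n$, $R=I$, an invertible constant matrix $\sigma$, an arbitrary bounded symmetric $Q$, and all other coefficients zero. For every $\mu$ with finite second moment, Theorem 7.1 gives a convex $\psi$ and an adapted solution of

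$$dX=-QY\,dt+\sigma\,dW,\qquad dY=Z\,dW,\qquad Y(T)=\nabla\psi(X(T))\sim\mu .$$

This is the forward-backward system underlying the Kyle model of [3], here without smallness of $Q$ or log-concavity of $\mu$. We do not construct the market equilibrium.

## 8. Brackets of length three

**Theorem 8.1.** *There is a free problem with constant coefficients satisfying (A1)–(A3) that has no optimal pair, although $\mu$ is a two-point law and the fields $\sigma_j$ and their brackets of length at most three span $\mathbb R^n$ everywhere.*

*Proof.* Let $n=d=3$, $m=T=R=1$, and let $\eta$ be constant. Take

$$\rho_1=-e_1,\qquad C_2=-e_1e_2^\top,\qquad C_3=-e_2e_3^\top,\qquad Q=-100\,e_3e_3^\top,$$

and let all other coefficients vanish. Since $B=0$ and $G=N=0$, conditions (A1)–(A3) hold. The fields are $\sigma_1=e_1$, $\sigma_2=x_1e_2$ and $\sigma_3=x_2e_3$. They satisfy $[\sigma_1,\sigma_2]=e_2$ and $[[\sigma_1,\sigma_2],\sigma_3]=e_3$.

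Let $\mu$ be uniform on $\{-e_3,e_3\}$. Write $\xi=\theta e_3$, where $\theta$ is a centered sign, and put $\theta_t=\mathbb E_t\theta$. The third component of $Y$ is $\theta_t$.

The solution of $dX^0=\sigma(X^0)dW$, $X^0(0)=0$, has third component

$$\Xi(t)=\int_0^t\Big(\int_0^sW_1\,dW_2\Big)dW_3(s),\qquad\mathbb E\,\Xi(t)^2=t^3/6.$$

Itô's formula for $\langle X^0,Y\rangle$ gives $J=\mathbb E\int_0^1u^2dt-F(\theta)$, where

$$F(\theta)=100\int_0^1\mathbb E\theta_t^2\,dt+2\,\mathbb E[\Xi(1)\theta].$$

Suppose that a centered sign $\theta$ maximizes $F$ among centered signs.

We first show that it maximizes $F$ among all signs. Let $\vartheta$ be any sign, and let $\mathsf R$ be the reflection $W_3\mapsto-W_3$. Define $\vartheta^\delta=\vartheta$ on $\{W_3(\delta)>0\}$ and $\vartheta^\delta=-\vartheta\circ\mathsf R$ otherwise. This variable is odd under $\mathsf R$, hence centered. Since $\Xi$ is also odd, for $t\ge\delta$ we have

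$$\mathbb E(\vartheta^\delta_t)^2=2\,\mathbb E\big[\mathbf 1_{\{W_3(\delta)>0\}}\vartheta_t^2\big],\qquad\mathbb E[\Xi(1)\vartheta^\delta]=2\,\mathbb E\big[\mathbf 1_{\{W_3(\delta)>0\}}\Xi(1)\vartheta\big].$$

By Blumenthal's zero–one law, $2\cdot\mathbf 1_{\{W_3(\delta)>0\}}\rightharpoonup1$ in $L^2$ as $\delta\downarrow0$. Thus $F(\vartheta)=\lim F(\vartheta^\delta)\le F(\theta)$.

Now fix $s\in(0,1]$, and let $\varsigma=\operatorname{sgn}\theta_s$, with $\operatorname{sgn}0=1$. Let $\mathsf R_s$ multiply the increments of $W_3$ after $s$ by $\varsigma$. This map preserves the measure and the filtration. The sign $\vartheta=\varsigma\,(\theta\circ\mathsf R_s)$ satisfies

$$\vartheta_t=\mathbb E_t|\theta_s|\quad(t\le s),\qquad\mathbb E\vartheta_t^2=\mathbb E\theta_t^2\quad(t\ge s),$$

and $\mathbb E[(\Xi(1)-\Xi(s))(\vartheta-\theta)]=0$. Therefore $F(\vartheta)\le F(\theta)$ implies

$$100\int_0^s\mathbb E\big[(\mathbb E_t|\theta_s|)^2-\theta_t^2\big]dt\le2\,\mathbb E\big[\Xi(s)(\theta_s-|\theta_s|)\big]\le2\,\mathbb E|\Xi(s)|\le s^{3/2}.$$

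The function $\lambda(t)=\mathbb E|\theta_t|$ is nondecreasing. Since $\mathbb E_t|\theta_s|\ge|\theta_t|$, the integrand on the left is at least $(\lambda(s)-\lambda(t))^2$. Integrating over $[0,s/2]$ gives

$$\lambda(s)-\lambda(s/2)\le s^{1/4}/\sqrt{50}.$$

But $\lambda(1)=1$ and $\lambda(0+)=|\mathbb E\theta|=0$. Summing over $s=2^{-k}$, $k\ge0$, yields

$$1\le\frac1{\sqrt{50}\,(1-2^{-1/4})}<0.9,$$

a contradiction. ∎

## 9. Conclusion

Under (A1)–(A3), the backward LQ problem with a prescribed terminal law has a unique optimal pair whenever (H1) or (H2) holds. No randomness beyond $(\eta,W)$ is needed, and the optimal terminal state is a Brenier map of the adjoint state. Theorem 8.1 shows that the bracket length two in (H2) cannot be increased. It does not assert that (H2) is necessary for each individual problem. Unbounded terminal laws in the bracket case, general quadratic terms containing $Z$, and random coefficients are not covered here.
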